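# Off-Policy Gradient TD Learning without Ergodicity: Non-Asymptotic Analysis for Arbitrary Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal-difference (TD) methods evaluate a policy from off-policy data at linear cost per sample. Their standard finite-sample guarantees, including those for variance-reduced TDC, assume i.i.d. data or one fixed, geometrically mixing behavior policy. We remove this assumption. We introduce Nested GTD, which uses $O(\log T)$ time scales, $O(d)$ amortized time per sample and no replay buffer, and we prove an inequality for it that holds on every data sequence. If every fixed behavior policy in a statewise convex family gives a solvable problem, then Nested GTD has sample complexity $\tilde O(\epsilon^{-1})$, up to approximation error, under every history-dependent behavior in that family. With Bellman-complete features, its cumulative squared Bellman error is $\tilde O(\sqrt T)$ with no mixing, coverage or conditioning assumption, which is optimal in high dimension. Without noise this bound becomes $O(\log^3T)$, whereas TDC with constant step sizes can incur $\Omega(T^{1/4})$.

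## 1 Introduction

Off-policy learning lets an agent evaluate one policy while acting according to another. With linear function approximation, ordinary TD learning can diverge in this setting [2]. The gradient TD methods GTD2 and TDC [17] restore convergence by adding an auxiliary iterate that tracks the expected TD error.

Ma, Zhou and Zou [11] combined TDC with variance reduction and obtained sample complexity $O(\epsilon^{-1}\log\epsilon^{-1})$ for Markovian samples. Their algorithm handles dependence by storing a batch of order $\epsilon^{-1}$ transitions and resampling from it. Their analysis pays a term $\alpha^2/\beta^2$ for the movement of the auxiliary iterate's target, where $\alpha,\beta$ are the two step sizes. It also requires the behavior policy to be fixed and its chain to mix geometrically.

The last requirement excludes a main use of off-policy learning. An agent that explores, improves its policy or changes tasks does not have a fixed behavior. **The goal of this paper** is a linear-cost off-policy algorithm that needs neither a fixed behavior nor a stored batch, and pays only logarithmic factors for tracking.

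### 1.1 Our Contributions

Nested GTD runs a variant of GTD2 and, at the end of every dyadic block of time, takes back a small fraction of that block's updates. We prove a deterministic inequality for it (Theorem 3.1), with three consequences.

- **Arbitrary samples.** With Bellman-complete features, the cumulative squared Bellman error is $\tilde O(\sqrt T)$, even if an adversary chooses the states (Theorem 3.2). Misspecification enters additively.
- **Switching behavior.** If the solvability assumption of [11] holds for each fixed policy in a statewise convex family, the rate $\tilde O(\epsilon^{-1})$ holds under arbitrary switching (Theorem 4.3 and Corollary 4.4). Completeness is not needed.
- **Markovian samples.** Under the assumptions of [11], the leading term scales as $\sigma^{-2}\epsilon^{-1}$, where $\sigma$ is the least singular value of the TD matrix. The bound of [11] scales at least as $\sigma^{-4}\epsilon^{-1}$ (Corollary 4.5).

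Section 5 shows that the rates $\sqrt T$ and $\sigma^{-2}\epsilon^{-1}$ are optimal and separates Nested GTD from TDC. One gap remains: under general switching our leading term is $\sigma^{-4}\epsilon^{-1}$, and we do not know whether this power of $\sigma$ is necessary.

### 1.2 Related Work

**Gradient TD.** Finite-sample analyses use either the saddle-point formulation [10, 19] or two time-scale stochastic approximation [5, 7, 11, 20]. They assume i.i.d. data or a fixed ergodic chain, as does the recent convergence theorem for TDC($\lambda$) in [12]. For a fixed chain, [5] already identifies the exact leading term. Asymptotic results allow controlled Markov noise [8], or behavior that depends continuously on a slowly moving parameter [21]. Multiscale replay [13] handles Markovian dependence with a buffer. We know of no earlier finite-sample guarantee for a linear-cost off-policy TD method with general linear features and arbitrary behavior.

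**Arbitrary sequences.** Worst-case TD bounds [15, 16] concern returns or sampled residuals along the observed trajectory. They do not control the expected Bellman error of another policy. Antos, Szepesvári and Munos [1] control that error with a batch method under mixing. LSTD [14] and online instrumental-variable regression [18] maintain a $d\times d$ matrix.

**Techniques.** Using multiscale dictionaries to compete with moving comparators comes from dynamic regret [6, 22]. Using one player's negative regret terms to pay for the other's is familiar from learning in games [9]. Our projection step is the reduction of [3]. The new step is to show that the same dyadic update makes the path of the main iterate a cheap comparator for the auxiliary iterate.

## 2 Preliminaries: Off-Policy Evaluation under Arbitrary Behavior

### 2.1 Off-Policy Value Function Evaluation

Consider a finite MDP with discount $\gamma\in(0,1)$ and rewards bounded in absolute value by $r_{\max}$. The target policy $\pi$ has value function $V^\pi$ and Bellman operator $T^\pi$.

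At time $t=0,1,\dots$, a state $s_t$ and an action distribution $\pi_t$ are chosen in any way from the history. Let $\mathcal F_t$ contain the history and these choices. An action $a_t\sim\pi_t$ is drawn, and the MDP returns a reward $r_t$ and a successor $s_t'$. A single trajectory is the special case $s_{t+1}=s_t'$.

**Assumption 2.1 (Boundedness).** The features satisfy $\|\phi(s)\|\le1$, and $\pi(a|s_t)\le\rho_{\max}\pi_t(a)$ for all $a$ and $t$.

This assumption is in force throughout.

### 2.2 Gradient TD Learning with Linear Function Approximation

Write $V_\theta(s)=\phi(s)^\top\theta$, $\phi_t=\phi(s_t)$ and $\rho_t=\pi(a_t|s_t)/\pi_t(a_t)$. Define
$$x_t=\rho_t\big(\phi_t-\gamma\phi(s_t')\big),\qquad \delta_t(\theta)=\rho_tr_t-x_t^\top\theta .$$
Then $\|x_t\|\le2\rho_{\max}$, and
$$\mathbb E[x_t|\mathcal F_t]=\bar x(s_t),\qquad \mathbb E[\delta_t(\theta)|\mathcal F_t]=\bar\delta(s_t,\theta).$$
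Here $\bar x(s)=\phi(s)-\gamma\mathbb E_\pi[\phi(s')|s]$ has norm at most $2$, and $\bar\delta(s,\theta)=(T^\pi V_\theta-V_\theta)(s)$ is the Bellman error.

For a state distribution $\mu$, let $A_\mu=\mathbb E_\mu[\phi\,\bar x^\top]$. This is the matrix $A$ of [11] with its sign reversed. The TD fixed point for $\mu$ solves $\mathbb E_\mu[\phi\,\bar\delta(\cdot,\theta)]=0$. With $y_t=\phi_t^\top w_t$, TDC performs
$$\theta_{t+1}=\theta_t+\alpha\big(\delta_t(\theta_t)\phi_t-\gamma\rho_ty_t\phi(s_t')\big),\qquad w_{t+1}=w_t+\beta\big(\delta_t(\theta_t)-y_t\big)\phi_t. \tag{1}$$

## 3 Nested GTD for Arbitrary Samples

### 3.1 Algorithm Design

Let $T=2^{K-1}$. Let $\mathcal D$ be the set of dyadic subintervals of $\{0,\dots,T-1\}$, including singletons. Every time belongs to exactly $K$ of them. Let $\Pi_R$ be the projection onto the ball of radius $R\in(0,\infty]$.

> **Algorithm 1: Nested GTD**
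>
> **Input:** $\alpha,\beta,T,R$, and $\theta_0$ with $\|\theta_0\|\le R$. Set $\tilde\theta=\theta_0$ and $w=0$.
>
> For $t=0,\dots,T-1$:
>
> 1. Set $\theta_t=\Pi_R\tilde\theta$, $y_t=\phi_t^\top w$, $\delta_t=\delta_t(\theta_t)$ and $c_t=2\beta K\|\phi_t\|^2$.
> 2. Set $h_t=(\delta_t-y_t)\phi_t$ and $g_t=(y_t+c_t\delta_t)x_t$.
> 3. If $\|\tilde\theta\|>R$ and $\langle g_t,\tilde\theta\rangle>0$, remove from $g_t$ its component along $\tilde\theta$.
> 4. Update $\tilde\theta\leftarrow\tilde\theta+K\alpha g_t$ and $w\leftarrow w+K\beta h_t$.
> 5. For each $I\in\mathcal D$ ending at $t$, update $\tilde\theta\leftarrow\tilde\theta-\alpha\sum_{j\in I}g_j$ and $w\leftarrow w-\beta\sum_{j\in I}h_j$.
>
> **Output:** $\bar\theta=T^{-1}\sum_t\theta_t$.

Without step 5, the projection and the term $c_t\delta_t$, this is GTD2. The term $c_t\delta_t$ is a small residual-gradient step [2]. It ensures that our bounds involve the noise only at the comparator.

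There are fewer than $2T$ dyadic intervals, and each non-singleton block sum is the sum of two earlier ones. The algorithm therefore takes $O(d)$ amortized time per sample and stores $O(K)$ vectors.

### 3.2 Non-Asymptotic Convergence Analysis

For vector sequences $g$ and $u$, define
$$\mathcal E(g)=\sum_{I\in\mathcal D}\Big\|\sum_{t\in I}g_t\Big\|^2,\qquad 
\|u\|_{\mathcal D}^2=\min\Big\{\sum_{I\in\mathcal D}\|v_I\|^2:\ u_t=\sum_{I\ni t}v_I\ \text{ for all }t\Big\}.$$

**Theorem 3.1.** Let $0<\alpha\le1/(16K\rho_{\max}^2)$ and $0<\beta\le1/(4K)$. Fix any realization of the data, any $\theta^\circ$ with $\|\theta^\circ\|\le R$, and any splitting $\delta_t(\theta^\circ)=e_t+n_t$. Put $\Delta_t=\theta^\circ-\theta_t$ and
$$\Gamma=\frac{\|\Delta_0\|^2}{\alpha}+\sum_te_t^2+\beta K^2\,\mathcal E\big((n_t\phi_t)_t\big).$$
Then
$$\|\Delta\|_{\mathcal D}^2\le21\alpha K^2\Gamma, \tag{2}$$
and every vector sequence $u$ satisfies
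$$\sum_t\Big[2(\phi_t^\top u_t)(x_t^\top\Delta_t)-(\phi_t^\top u_t)^2\Big]\le72\Gamma+\frac{\|u\|_{\mathcal D}^2}{\beta}. \tag{3}$$

Inequality (3) tests the error against any sequence $u$, at a price of $\|u\|_{\mathcal D}^2/\beta$. Inequality (2) says that the error sequence itself has a low price. In particular,
$$\beta=B^2K^2\alpha\ \text{ and }\ \|u\|_{\mathcal D}\le B\|\Delta\|_{\mathcal D}\quad\Longrightarrow\quad\text{the right side of (3) is at most }93\Gamma. \tag{4}$$
This covers $u_t=U\Delta_t$ for every matrix with $\|U\|\le B$, although the algorithm stores no matrix. It replaces the step-by-step tracking estimate that produces $\alpha^2/\beta^2$ in [11].

**Theorem 3.2.** Suppose there are $\theta^\circ$ and $U$, with $\|\theta^\circ\|\le R<\infty$ and $\|U\|\le B$, such that
$$|\bar\delta(s,\theta)-\phi(s)^\top U(\theta^\circ-\theta)|\le\xi\qquad\text{for all }s\text{ and all }\|\theta\|\le R. \tag{5}$$
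Suppose also that $\operatorname{Var}(\delta_t(\theta^\circ)|\mathcal F_t)\le\nu^2$. Run Algorithm 1 with $\theta_0=0$ and
$$\alpha=\min\Big\{\frac1{4K^3(4\rho_{\max}^2+B^2)},\ \frac{R}{B\nu K^{5/2}\sqrt T}\Big\},\qquad\beta=B^2K^2\alpha .$$
Then, under every behavior,
$$\mathbb E\sum_{t<T}\bar\delta(s_t,\theta_t)^2=O\Big(\xi^2T+BR\nu K^{5/2}\sqrt T+R^2K^3(\rho_{\max}^2+B^2)\Big).$$

If the features are Bellman complete, meaning that $T^\pi$ preserves their span, then (5) holds with $\xi=0$ and $V_{\theta^\circ}=V^\pi$. The algorithm does not need to know $U$ or $\xi$. One can always take $\nu^2=\rho_{\max}(r_{\max}+2R)^2$.

Coverage turns this into a bound on the value function. For an initial distribution $\mu_0$, let $d^\pi$ be the normalized discounted occupancy of $\pi$.

**Corollary 3.3.** In Theorem 3.2, let $\xi=0$. Suppose that for some integer $\ell\ge1$, some $C_\pi\ge1$ and all $t$,
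$$\mathbb E_{d^\pi}[\phi\phi^\top]\preceq C_\pi\,\mathbb E\Big[\frac1\ell\sum_{j=t+\ell}^{t+2\ell-1}\phi_j\phi_j^\top\,\Big|\,\mathcal F_t\Big].$$
Then, with the same step sizes,
$$\mathbb E\|V_{\bar\theta}-V^\pi\|_{\mu_0}^2=\tilde O\Big(\frac{C_\pi}{(1-\gamma)^2}\Big[\frac{BR\nu}{\sqrt T}+\frac{R^2(\ell+\rho_{\max}^2+B^2)}{T}\Big]\Big).$$

The window length $\ell$ plays the role of the mixing time. It appears only in the lower-order term, and the algorithm does not use it.

## 4 Nested GTD for Switching and Markovian Samples

We now drop the completeness condition (5) and use two other assumptions.

**Assumption 4.1 (Solvability).** There are an integer $\ell\ge1$ and a closed convex set $\mathcal M$ of matrices, each with least singular value at least $\sigma>0$, such that for all $t$,
$$\mathbb E\Big[\frac1\ell\sum_{j=t+\ell}^{t+2\ell-1}\phi_jx_j^\top\,\Big|\,\mathcal F_t\Big]\in\mathcal M .$$
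We call $\mathcal M$ *aligned* if some $Q$ with $\|Q\|\le1$ satisfies $(Qz)^\top Az\ge\sigma\|z\|^2$ for all $A\in\mathcal M$ and all $z$.

**Assumption 4.2 (Noise).** There are a vector $\theta^\circ$ and a splitting $\delta_t(\theta^\circ)=e_t+n_t$ with $|e_t|\le\xi$ and
$$\mathbb E\Big\|\sum_{t\in I}n_t\phi_t\Big\|^2\le\nu^2|I|\qquad\text{for every interval }I .$$

Assumption 4.2 places no restriction on the behavior. For any $\theta^\circ$, the choice $e_t=\bar\delta(s_t,\theta^\circ)$ makes $n_t$ a martingale difference. The assumption then holds with $\xi=2\|V_{\theta^\circ}-V^\pi\|_\infty$ and $\nu^2=\rho_{\max}(r_{\max}+2\|\theta^\circ\|)^2$.

### 4.1 Algorithm Design

We restart Algorithm 1 with shrinking step sizes. Let $c_0$ be the absolute constant in (10) of Appendix D.

> **Algorithm 2: Restarted Nested GTD**
>
> **Input:** $\epsilon$, and a starting point within distance $D$ of $\theta^\circ$.
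>
> For $m=0,\dots,\lceil\log_2(D^2/\epsilon)\rceil-1$, run Algorithm 1 on the next $T_m$ samples. Start from the previous output, take $R=\infty$, and use
> $$\alpha=\min\Big\{\frac{1}{K^3(16\rho_{\max}^2+4B^2+\ell)},\ \frac{\sigma^2D^22^{-m}}{4c_0B^2K^5\nu^2}\Big\},\qquad\beta=B^2K^2\alpha .$$
> Here $K=1+\log_2T_m$, and $T_m$ is the least power of two with $T_m\ge4c_0/(\sigma^2\alpha)$. Take $B=\sigma$ if $\mathcal M$ is known to be aligned, and $B=5K$ otherwise.
>
> **Output:** the last output $\hat\theta$.

### 4.2 Non-Asymptotic Convergence Analysis

**Theorem 4.3.** Under Assumptions 4.1 and 4.2,
$$\mathbb E\|\hat\theta-\theta^\circ\|^2\le\epsilon+2c_0\xi^2/\sigma^2 .$$
The total number of samples is
$$\tilde O\Big(\frac{\ell+\rho_{\max}^2}{\sigma^2}+\frac{\nu^2}{\sigma^4\epsilon}\Big)\ \text{ in general,}\qquad 
\tilde O\Big(\frac{\ell+\rho_{\max}^2}{\sigma^2}+\frac{\nu^2}{\sigma^2\epsilon}\Big)\ \text{ in the aligned case.}$$

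The term $\xi^2/\sigma^2$ vanishes when $V^\pi$ lies in the span of the features. Otherwise different behaviors generally have different TD fixed points, and $\xi/\sigma$ is the usual bound on their distance from $\theta^\circ$.

**Corollary 4.4 (Switching behavior).** For each state $s$, let $\mathcal B(s)$ be a compact convex set of action distributions satisfying Assumption 2.1. Suppose $A_\mu$ is nonsingular whenever $\mu$ is stationary for a fixed policy $\pi_b$ with $\pi_b(\cdot|s)\in\mathcal B(s)$ for all $s$.

Then there are $\ell$ and $\sigma$ for which Assumption 4.1 holds along a single trajectory of **every** history-dependent behavior with $\pi_t\in\mathcal B(s_t)$. In particular, if $V^\pi=V_{\theta^\circ}$, Algorithm 2 has sample complexity $\tilde O(\epsilon^{-1})$ uniformly over these behaviors.

If the hypothesis fails, the TD equation already lacks a unique solution under one fixed admissible policy. Perdomo et al. [14] show that singularity of this kind defeats a broad class of linear estimators.

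**Corollary 4.5 (Markovian samples).** Suppose one fixed behavior policy generates a chain with
$$\sup_sd_{\rm TV}\big(\mathbb P(s_t\in\cdot\,|s_0=s),\mu\big)\le\kappa\varrho^t,\qquad \varrho<1 .$$
Suppose $A_\mu$ has least singular value $\sigma>0$, and let $\theta^*$ be its TD fixed point. Put $\tau=(1+\kappa)/(1-\varrho)$ and $\xi_*=\max_s|\bar\delta(s,\theta^*)|$, and let $v^2$ bound $\operatorname{Var}(\delta_t(\theta^*)|\mathcal F_t)$. Then Algorithm 2 achieves $\mathbb E\|\hat\theta-\theta^*\|^2\le\epsilon$ with sample complexity
$$\tilde O\Big(\frac{\tau+\rho_{\max}^2}{\sigma^2}+\frac{v^2+\tau\xi_*^2}{\sigma^2\epsilon}\Big).$$

For comparison, the Markovian bound of [11] contains a term proportional to $\tau\lambda_{\widehat A}^{-2}\lambda_C^{-2}\epsilon^{-1}$. Its constants satisfy $\lambda_{\widehat A}\lambda_C\le4\sigma^2$.

## 5 Lower Bounds

The first bound is a standard regression argument.

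**Proposition 5.1.** Let $1\le m\le T$. There is a family of $m$-dimensional problems with i.i.d. states, $\rho_{\max}=1$ and noise variance at most $\nu^2$, with the following properties.

- Each problem satisfies (5) with $U=I$ and $\xi=0$.
- Each problem satisfies Assumption 4.1 with $\ell=1$ and an aligned set with $\sigma=1/m$.
- Every estimator using $T$ samples has $\mathbb E\|\hat\theta-\theta^\circ\|^2\ge\nu^2/(48\sigma^2T)$ on some member.
- If $m=\lfloor4R\sqrt T/\nu\rfloor$, then $\|\theta^\circ\|\le R$, and every online algorithm has $\mathbb E\sum_t\bar\delta(s_t,\theta_t)^2\ge R\nu\sqrt T/24$ on some member.

The second bound shows that Theorem 3.2 cannot be recovered by a sharper analysis of constant-step TDC.

**Theorem 5.2.** For every $T$, $\alpha\in(0,1]$ and $\beta\in[0,1]$, there are a deterministic problem and a state sequence with
$$d=3,\qquad \rho_{\max}=R=1,\qquad B=2,\qquad \xi=\nu=0,$$
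on which TDC (1), started at zero, has $\sum_{t<T}\bar\delta(s_t,\theta_t)^2=\Omega(T^{1/4})$.

On the same problem and sequence, Nested GTD incurs $O(\log^3T)$. The case $\beta=0$ is ordinary TD learning.

## 6 Conclusion

Off-policy evaluation at linear cost does not require a fixed or ergodic behavior. Logarithmically many time scales give the optimal cumulative Bellman error for complete features, and the rate $\tilde O(\epsilon^{-1})$ for solvable families of behaviors. It remains open whether general switching permits a $\sigma^{-2}$ leading term with nearly linear memory. Another open question is whether the step sizes can be chosen without bounds on the problem parameters.

## References

[1] A. Antos, C. Szepesvári, R. Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning*, 2008.

[2] L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

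[3] A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.

[4] C. Derman. *Finite State Markovian Decision Processes*. Academic Press, 1970.

[5] S. U. Haque, S. Khodadadian, S. T. Maguluri. Tight finite time bounds of two-time-scale linear stochastic approximation with Markovian noise. arXiv:2401.00364.

[6] A. Jacobsen, F. Orabona. An equivalence between static and dynamic regret minimization. *NeurIPS*, 2024.

[7] M. Kaledin, E. Moulines, A. Naumov, V. Tadic, H.-T. Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. *COLT*, 2020.

[8] P. Karmakar, S. Bhatnagar. Two time-scale stochastic approximation with controlled Markov noise and off-policy temporal-difference learning. *Mathematics of Operations Research*, 2018.

[9] A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

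[10] B. Liu, J. Liu, M. Ghavamzadeh, S. Mahadevan, M. Petrik. Finite-sample analysis of proximal gradient TD algorithms. *UAI*, 2015.

[11] S. Ma, Y. Zhou, S. Zou. Variance-reduced off-policy TDC learning: Non-asymptotic convergence analysis. *NeurIPS*, 2020.

[12] V. Mahadevan, C. Chen, S. D. Liu, S. Zhang. Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.

[13] M. Nakul, T. Li, A. Pananjady. Multiscale replay: A robust algorithm for stochastic variational inequalities with a Markovian buffer. arXiv:2601.01502.

[14] J. Perdomo, A. Krishnamurthy, P. Bartlett, S. Kakade. A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.

[15] R. Schapire, M. Warmuth. On the worst-case analysis of temporal-difference learning algorithms. *Machine Learning*, 1996.

[16] W. Sun, J. A. Bagnell. Online Bellman residual algorithms with predictive error guarantees. *UAI*, 2015.

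[17] R. Sutton et al. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009.

[18] A. Venkatraman, W. Sun, M. Hebert, J. A. Bagnell, B. Boots. Online instrumental variable regression with applications to online linear system identification. *AAAI*, 2016.

[19] Y. Wang, W. Chen, Y. Liu, Z.-M. Ma, T.-Y. Liu. Finite sample analysis of the GTD policy evaluation algorithms in Markov setting. *NeurIPS*, 2017.

[20] T. Xu, S. Zou, Y. Liang. Two time-scale off-policy TD learning: Non-asymptotic analysis over Markovian samples. *NeurIPS*, 2019.

[21] S. Zhang, H. Yao, S. Whiteson. Breaking the deadly triad with a target network. *ICML*, 2021.

[22] Z. Zhang, A. Cutkosky, I. Paschalidis. Unconstrained dynamic regret via sparse coding. *NeurIPS*, 2023.

# Appendix

## A Additional Notations

The letter $C$ denotes an absolute constant that may change between occurrences. For a vector sequence $g$, put
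$$S_t(g)=\sum_{I\ni t}\ \sum_{j\in I,\,j<t}g_j .$$
Step 4 adds each update $K$ times, and step 5 removes one copy whenever an interval containing it ends. Hence, at the start of step $t$,
$$\tilde\theta_t=\theta_0+\alpha S_t(g),\qquad w_t=\beta S_t(h).$$

Given $\ell$, the *windows* are the integer intervals $J_i=[i\ell,(i+1)\ell)$ with $i\ge1$ and $(i+1)\ell\le T$. At most $2\ell$ times lie outside them. Define
$$z_i=\Delta_{(i-1)\ell},\qquad\zeta_t=\|\Delta_t-z_i\|\ \ (t\in J_i),\qquad\Omega=K\|\Delta\|_{\mathcal D}^2 .$$
Lemma G.2 gives
$$\max_t\|\Delta_t\|^2\le\Omega,\qquad\sum_i\sum_{t\in J_i}\zeta_t^2\le8\ell\,\Omega. \tag{6}$$

## B Proof of Theorem 3.1

**Proof sketch.** We derive one inequality for each iterate. Their cross terms cancel, which bounds $\mathcal E(g)$, $\mathcal E(h)$ and $\sum_ty_t^2$. The first bound gives (2), and the other two give (3).

Write $\delta_t^\circ=\delta_t(\theta^\circ)$, so that $x_t^\top\Delta_t=\delta_t-\delta_t^\circ$. Write $\mathcal N=\mathcal E((n_t\phi_t)_t)$.

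**Step 1: the main iterate.** Let $\hat g_t=(y_t+c_t\delta_t)x_t$ be the direction before step 3. Clearly $\|g_t\|\le\|\hat g_t\|$. We claim that
$$\langle\hat g_t,\theta^\circ-\theta_t\rangle\le\langle g_t,\theta^\circ-\tilde\theta_t\rangle .$$
This is an equality if $\|\tilde\theta_t\|\le R$. Otherwise put $q=\tilde\theta_t/\|\tilde\theta_t\|$.

- If $\langle\hat g_t,q\rangle\le0$, the right side minus the left side equals $-\langle\hat g_t,q\rangle(\|\tilde\theta_t\|-R)\ge0$.
- If $\langle\hat g_t,q\rangle>0$, it equals $\langle\hat g_t,q\rangle(R-\langle q,\theta^\circ\rangle)\ge0$.

Sum the claim over $t$ and apply Lemma G.1(i):
$$2\sum_t(y_t+c_t\delta_t)(\delta_t-\delta_t^\circ)\le2\Big\langle\sum_tg_t,\Delta_0\Big\rangle-\alpha\mathcal E(g)+\alpha K\sum_t\|g_t\|^2 .$$
We have $\|\sum_tg_t\|^2\le\mathcal E(g)$ and $\alpha K\|x_t\|^2\le1/4$. Young's inequality therefore gives
$$2\sum_t(y_t+c_t\delta_t)(\delta_t-\delta_t^\circ)\le\frac{2\|\Delta_0\|^2}{\alpha}-\frac\alpha2\mathcal E(g)+\frac12\sum_t(y_t^2+c_t^2\delta_t^2). \tag{7}$$

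**Step 2: the auxiliary iterate.** Since $\langle w_t,h_t\rangle=y_t(\delta_t-y_t)$, Lemma G.1(i) gives
$$2\sum_ty_t(\delta_t-y_t)=\beta\mathcal E(h)-\beta K\sum_t\|h_t\|^2\ge\beta\mathcal E(h)-\sum_tc_t(\delta_t^2+y_t^2). \tag{8}$$

**Step 3: cancellation.** Eliminate $\sum_ty_t\delta_t$ between (7) and (8). Because $c_t\le1/2$,
$$\frac\alpha2\mathcal E(g)+\beta\mathcal E(h)+\sum_ty_t^2+\frac34\sum_tc_t\delta_t^2\le\frac{2\|\Delta_0\|^2}\alpha+2\sum_ty_t\delta_t^\circ+2\sum_tc_t\delta_t\delta_t^\circ .$$
We bound the last two sums by
$$\begin{aligned}
2\sum_ty_te_t&\le\tfrac12\sum_ty_t^2+2\sum_te_t^2,\\
2\sum_ty_tn_t&\le2\|w\|_{\mathcal D}\sqrt{\mathcal N}\le\tfrac\beta2\mathcal E(h)+2\beta K^2\mathcal N,\\
2\sum_tc_t\delta_t\delta_t^\circ&\le\tfrac12\sum_tc_t\delta_t^2+2\sum_te_t^2+8\beta K\mathcal N .
\end{aligned}$$
The second line uses Lemma G.1(ii) and (iii). The third uses $\sum_t\|n_t\phi_t\|^2\le\mathcal N$, which holds because singletons belong to $\mathcal D$. Consequently,
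$$\alpha\mathcal E(g)+\beta\mathcal E(h)+\sum_ty_t^2\le20\Gamma. \tag{9}$$

**Step 4: the two bounds.** Apply Lemma G.1(iii) to the $\alpha$-Lipschitz map $F(z)=\theta^\circ-\Pi_R(\theta_0+\alpha z)$. It gives
$$\|\Delta\|_{\mathcal D}^2\le\|\Delta_0\|^2+\alpha^2K^2\mathcal E(g)\le21\alpha K^2\Gamma,$$
which is (2).

Next, $(x_t^\top\Delta_t)\phi_t=(h_t-n_t\phi_t)+(y_t-e_t)\phi_t$. By Lemma G.1(ii), Cauchy–Schwarz and (9),
$$\sum_t(\phi_t^\top u_t)(x_t^\top\Delta_t)\le(\sqrt{20}+1)\sqrt\Gamma\,\Big(\frac{\|u\|_{\mathcal D}}{\sqrt\beta}+\Big(\sum_t(\phi_t^\top u_t)^2\Big)^{1/2}\Big).$$
Since $\sqrt{20}+1\le6$, applying $12\sqrt\Gamma\,a\le36\Gamma+a^2$ to each of the two terms proves (3). ∎

## C Proofs of Theorem 3.2 and Corollary 3.3

**Theorem 3.2.** The step sizes satisfy the hypotheses of Theorem 3.1. Take $e_t=\bar\delta(s_t,\theta^\circ)$. Then $|e_t|\le\xi$ by (5), and the vectors $n_t\phi_t$ are martingale differences. Thus $\mathbb E\mathcal N\le K\nu^2T$, and
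$$\mathbb E\Gamma\le R^2/\alpha+\xi^2T+\alpha B^2K^5\nu^2T .$$

Take $u_t=U\Delta_t$. Put $f_t=\phi_t^\top u_t$ and $d_t=\bar\delta(s_t,\theta_t)-e_t$. By (5), $|d_t-f_t|\le2\xi$. Given $\mathcal F_t$, the summand in (3) has mean
$$2f_td_t-f_t^2=d_t^2-(d_t-f_t)^2\ge d_t^2-4\xi^2 .$$
Using (4) and $\bar\delta(s_t,\theta_t)^2\le2d_t^2+2\xi^2$, we obtain
$$\mathbb E\sum_t\bar\delta(s_t,\theta_t)^2\le186\,\mathbb E\Gamma+10\xi^2T .$$
Substituting $\alpha$ proves the theorem. ∎

**Corollary 3.3.** When $\xi=0$, we have $\bar\delta(s,\theta^\circ-z)=\bar x(s)^\top z=\phi(s)^\top Uz$ for all $z$. Let $L(z)=\mathbb E_{d^\pi}(\bar x^\top z)^2$, so that $L(z)\le4\|z\|^2$. Since $z_i$ is $\mathcal F_{(i-1)\ell}$-measurable, coverage gives
$$\ell\,\mathbb EL(z_i)\le C_\pi\mathbb E\sum_{t\in J_i}(\bar x(s_t)^\top z_i)^2\le C_\pi\mathbb E\sum_{t\in J_i}\big(2\bar\delta(s_t,\theta_t)^2+8\zeta_t^2\big).$$
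On $J_i$ we have $L(\Delta_t)\le2L(z_i)+8\zeta_t^2$. Outside the windows, $L(\Delta_t)\le4\Omega$. By (6),
$$\mathbb E\sum_tL(\Delta_t)\le CC_\pi\Big(\mathbb E\sum_t\bar\delta(s_t,\theta_t)^2+\ell\,\mathbb E\Omega\Big).$$
By (2), $\mathbb E\Omega\le21\alpha K^3\,\mathbb E\Gamma\le42K^3R^2$.

Finally, $V^\pi-V_\theta=\sum_{k\ge0}\gamma^k(P^\pi)^k\bar\delta(\cdot,\theta)$, where $P^\pi$ is the target transition matrix. Jensen's inequality gives $\|V_\theta-V^\pi\|_{\mu_0}^2\le(1-\gamma)^{-2}L(\theta^\circ-\theta)$. Convexity of $L$ and Theorem 3.2 complete the proof. ∎

## D Proof of Theorem 4.3

The conditional means in Assumption 4.1 have norm at most $2$. We may therefore intersect $\mathcal M$ with that norm ball, and we have $\sigma\le2$. Consider one run of Algorithm 1, with its times relabelled from zero.

**Step 1: a test sequence.** We construct $\mathcal F_{(i-1)\ell}$-measurable vectors $q_i$ and $\mathcal F_t$-measurable vectors $u_t$ with these properties:

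- **(P1)** $\|q_i\|\le\sigma\|z_i\|/2$, and $2q_i^\top Az_i-\|q_i\|^2\ge\sigma^2\|z_i\|^2/12$ for every $A\in\mathcal M$.
- **(P2)** $\|u_t-q_i\|\le\sigma\zeta_t/2$ on $J_i$, and $\|u_t\|\le\sigma\|\Delta_t\|/2$ outside the windows.
- **(P3)** $\|u\|_{\mathcal D}\le B\|\Delta\|_{\mathcal D}$.

In the aligned case, take $q_i=\sigma Qz_i/2$ and $u_t=\sigma Q\Delta_t/2$. All three properties are immediate.

In general, for $a\ne0$ let $p(a)$ be the point of least norm in the compact convex set $\mathcal Ma$. Its optimality condition gives
$$\Big\langle\frac{p(a)}{\|p(a)\|},Aa\Big\rangle\ge\|p(a)\|\ge\sigma\|a\|\qquad\text{for all }A\in\mathcal M .$$
Set $q(a)=\frac\sigma4\|a\|\,p(a)/\|p(a)\|$ and $q(0)=0$. If $\|z-a\|\le\sigma\|a\|/4$, then $\|a\|/2\le\|z\|\le3\|a\|/2$. Hence $\|q(a)\|\le\sigma\|z\|/2$, and
$$2q(a)^\top Az-\|q(a)\|^2\ge\frac{3\sigma^2\|a\|^2}{16}\ge\frac{\sigma^2\|z\|^2}{12}.$$

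Maintain an anchor $a$, initially $z_1$. At window $i$, replace it by $z_i$ if $\|z_i-a\|>\sigma\|a\|/4$. Then set $q_i=q(a)$ and $u_t=q_i$ on $J_i$, with $u_t=0$ outside the windows. This gives (P1) and (P2).

When an anchor $a$ is replaced by $a'$,
$$\|q(a')\|\le\tfrac\sigma4\|a\|+\tfrac\sigma4\|a'-a\|\le\tfrac32\|a'-a\| .$$
By Lemma G.1(iv), the squared anchor jumps sum to at most $4\Omega$. So the values $\|q(a)\|^2$ over successive anchors sum to at most $\Omega/4+9\Omega\le10\Omega$. Lemma G.1(v) gives $\|u\|_{\mathcal D}^2\le20K^2\|\Delta\|_{\mathcal D}^2$, which implies (P3) with $B=5K$.

**Step 2: one run.** Define $f_t(u,z)=2(\phi_t^\top u)(\bar x(s_t)^\top z)-\|u\|^2$. Condition on $\mathcal F_t$ in (3), and use (4) and (P3), to get
$$\mathbb E\sum_tf_t(u_t,\Delta_t)\le93\,\mathbb E\Gamma .$$
Outside the windows, $|f_t(u_t,\Delta_t)|\le C\Omega$. On $J_i$, (P1) and (P2) give
$$|f_t(u_t,\Delta_t)-f_t(q_i,z_i)|\le C(\sigma\|z_i\|\zeta_t+\zeta_t^2)\le\frac{\sigma^2\|z_i\|^2}{24}+C\zeta_t^2 .$$
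By Assumption 4.1 and (P1),
$$\mathbb E\Big[\sum_{t\in J_i}f_t(q_i,z_i)\,\Big|\,\mathcal F_{(i-1)\ell}\Big]\ge\frac{\ell\sigma^2\|z_i\|^2}{12}.$$
Combine these bounds with (6) and $\|\Delta_t\|^2\le2\|z_i\|^2+2\zeta_t^2$. The result is
$$\sigma^2\,\mathbb E\sum_t\|\Delta_t\|^2\le C(\mathbb E\Gamma+\ell\,\mathbb E\Omega).$$
By (2) and $\alpha\ell K^3\le1$, we have $\ell\Omega\le21\Gamma$. Assumption 4.2 gives $\mathbb E\mathcal N\le K\nu^2T$. Jensen's inequality now yields an absolute constant $c_0$ with
$$\mathbb E\|\bar\theta-\theta^\circ\|^2\le\frac{c_0}{\sigma^2}\Big(\frac{\mathbb E\|\Delta_0\|^2}{\alpha T}+\xi^2+\alpha B^2K^5\nu^2\Big). \tag{10}$$

**Step 3: restarting.** Let $E_m$ be the mean squared error before run $m$. With the parameters of Algorithm 2, (10) gives
$$E_{m+1}\le\tfrac14E_m+\tfrac14D^22^{-m}+c_0\xi^2/\sigma^2 .$$
By induction, $E_m\le D^22^{-m}+2c_0\xi^2/\sigma^2$. Moreover,
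$$T_m=\tilde O\Big(\frac{\ell+\rho_{\max}^2+B^2}{\sigma^2}+\frac{B^2\nu^22^m}{\sigma^4D^2}\Big).$$
Summing over $m$, with $B=5K$ or $B=\sigma$, proves both claims. ∎

## E Proofs of Corollaries 4.4 and 4.5

**Corollary 4.4.** We use the classical state-action frequency argument [4]. Let $\mathcal P$ be the set of distributions $m(s,a)=\mu(s)\pi_b(a|s)$, where $\mu$ is any state distribution and $\pi_b(\cdot|s)\in\mathcal B(s)$. This set is compact and convex. With $P$ the transition kernel, define
$$F(m)=\sum_{s'}\Big|\sum_am(s',a)-\sum_{s,a}m(s,a)P(s'|s,a)\Big| .$$
The zero set $\mathcal P_0$ of $F$ is compact and convex. Its state marginals are exactly the stationary distributions in the hypothesis. Their matrices $A_\mu$ therefore form a compact convex set, with least singular value at least some $2\sigma>0$. Let $\mathcal M$ be its closed $\sigma$-neighborhood in operator norm.

For any admissible behavior, consider
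$$m(s,a)=\frac1\ell\sum_{j=t+\ell}^{t+2\ell-1}\mathbb P(s_j=s,a_j=a\,|\,\mathcal F_t).$$
It belongs to $\mathcal P$ because each $\mathcal B(s)$ is convex. Telescoping along the trajectory gives $F(m)\le2/\ell$. By compactness, the distance from $m$ to $\mathcal P_0$ tends to zero as $\ell\to\infty$, uniformly over behaviors and histories.

The conditional mean in Assumption 4.1 is $A_\mu$ for the state marginal $\mu$ of $m$. It therefore lies in $\mathcal M$ for a sufficiently large fixed $\ell$. Theorem 4.3 with $\xi=0$ gives the last claim. ∎

**Corollary 4.5.** Choose $\ell=\tilde O(\tau)$ so that $4\kappa\varrho^\ell\le\sigma/2$. The conditional means then lie in the ball $\mathcal M$ of radius $\sigma/2$ around $A_\mu$. The orthogonal polar factor of $A_\mu$ shows that $\mathcal M$ is aligned with parameter $\sigma/2$.

Take $\theta^\circ=\theta^*$ and $e_t=0$. The function $\psi(s)=\phi(s)\bar\delta(s,\theta^*)$ has $\mu$-mean zero, so $\|\mathbb E[\psi(s_j)|s_i]\|\le2\xi_*\kappa\varrho^{j-i}$ for $j>i$. Expanding the square gives
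$$\mathbb E\Big\|\sum_{t\in I}\psi(s_t)\Big\|^2\le4\tau\xi_*^2|I| .$$
The remainder $\delta_t(\theta^*)\phi_t-\psi(s_t)$ is a martingale difference with second moment at most $v^2$. Thus Assumption 4.2 holds with $\xi=0$ and $\nu^2=2v^2+8\tau\xi_*^2$. Apply Theorem 4.3. ∎

## F Proofs of the Lower Bounds

**Proposition 5.1.** Sample uniformly from $m$ states whose features are the coordinate vectors. Each leads to an absorbing state with zero feature and zero reward. In state $i$ the reward is $\pm\nu$, with mean $\theta_i^\circ\in\{\pm\eta\}$, where $\eta^2=\nu^2m/(16T)$. The first two properties follow directly.

Changing one sign changes the law of the data by Kullback–Leibler divergence at most $3T\eta^2/(m\nu^2)=3/16$. By Pinsker's inequality, the total variation distance is below $1/3$. Under uniformly random signs, any estimator therefore gets each sign wrong with probability at least $1/3$. Its mean squared error is at least $\eta^2/3$ per coordinate.

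Summing over coordinates gives the third property. Summing over time gives cumulative error at least $T\eta^2/3=m\nu^2/48$. Together with $\|\theta^\circ\|^2=m\eta^2$, this gives the fourth. ∎

**Theorem 5.2.** Use one action and $\gamma=1/2$. There are three kinds of states:

- an absorbing state with feature $0$;
- *turn* states with features $(v,0)$, where $v\in\mathbb R^2$ and $\|v\|\le1$, which lead to the absorbing state;
- a *probe* state with feature $(0,0,\eta)$, which leads to the turn state $(-2\eta,0,0)$, where $\eta^2=T^{-3/4}/1000$.

Only finitely many turn states will be used. Let the reward be $\bar x(s)^\top\theta^\circ$ with $\theta^\circ=(-1,0,0)$. At every state, $\bar x=(\phi_1+\phi_3,\phi_2,\phi_3)$. So (5) holds with $\xi=0$ and $B=2$.

If $\alpha<T^{-1/4}$, repeat the turn state $(1,0,0)$. The cumulative error is $\sum_{t<T}(1-\alpha)^{2t}=\Omega(T^{1/4})$.

Now suppose $\alpha\ge T^{-1/4}$, and put $n=\lceil20\sqrt{T/\alpha}\rceil$. Write $\theta-\theta^\circ=(p,b)$ with $p\in\mathbb R^2$, and let $a=p_1$.

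*Turns.* A turn step maps $p$ to $p-\alpha vv^\top p$ and leaves $b$ and $w_3$ unchanged. In coordinates where $p=(\|p\|,0)$, the choice $v=(\sin\psi,-\cos\psi)$ gives
$$\|p\|\,(1-\alpha\sin^2\psi,\ \alpha\sin\psi\cos\psi).$$
For $0\le\psi\le\pi/4$, the tangent of the rotation angle is at least $2\alpha\psi/\pi$. Since $\alpha n\ge8$ and $\tan(\pi/n)\le4/n$, some $\psi\le2\pi/(\alpha n)$ rotates $p$ by exactly $\pi/n$. A *flip* consists of $n$ such steps. It maps $p$ to $-\lambda p$ with $1-40/(\alpha n)\le\lambda\le1$.

*Probes.* A probe has Bellman error $-\eta(a+b)$. We have $w_3=-\beta z$, where $z$ starts at zero and each probe performs the simultaneous updates
$$z\leftarrow z+\eta^2(a+b-\beta z),\qquad a\leftarrow a-\alpha\beta\eta^2z,\qquad b\leftarrow b-\alpha\eta^2(a+b).$$
In particular, a probe changes both $a$ and $b+\alpha z$ by $-\alpha\beta\eta^2z$.

*The sequence.* Probe until $\operatorname{sign}(a)z\ge2n\eta^2$, perform a flip, and repeat. We show by induction that at every probe,
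$$\tfrac12\le|a|\le\tfrac32,\qquad|b|+|z|\le\tfrac14. \tag{11}$$
While (11) holds, $z$ moves in the direction of $\operatorname{sign}(a)$ by at most $2\eta^2$ per probe. So $|z|\le4n\eta^2\le0.084$, and at least $n$ probes precede each flip. Two estimates follow:

- All flips together reduce $|a|$ by at most $60T/(\alpha n^2)\le0.15$.
- All probes together change $|a|$, and $b+\alpha z$, by at most $4T\alpha n\eta^4<10^{-4}$.

Hence $0.84\le|a|\le1.01$ and $|b|\le0.085$, which preserves (11).

At least $T/2$ steps are probes, and each has squared Bellman error at least $\eta^2/16$. The total is $\Omega(T^{1/4})$. ∎

## G Supporting Lemmas

**Lemma G.1.** For vector sequences $g$ and $u$, the following hold.

(i) $2\sum_t\langle g_t,S_t(g)\rangle=\mathcal E(g)-K\sum_t\|g_t\|^2$.

(ii) $|\sum_t\langle u_t,g_t\rangle|\le\|u\|_{\mathcal D}\sqrt{\mathcal E(g)}$.

(iii) If $F$ is $L$-Lipschitz, then $\|(F(S_t(g)))_t\|_{\mathcal D}^2\le\|F(0)\|^2+L^2K^2\mathcal E(g)$.

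(iv) $\|u_t\|^2\le K\|u\|_{\mathcal D}^2$ for every $t$, and $\sum_i\|u_{t_i}-u_{t_{i-1}}\|^2\le4K\|u\|_{\mathcal D}^2$ for all $t_0<t_1<\cdots$.

(v) If $u$ takes constant values $q_1,q_2,\dots$ on disjoint intervals and vanishes elsewhere, then $\|u\|_{\mathcal D}^2\le2K\sum_i\|q_i\|^2$.

*Proof.* Write $G_I=\sum_{t\in I}g_t$.

(i) Expand $\|G_I\|^2$ and sum over $I$.

(ii) For a representation $u_t=\sum_{I\ni t}v_I$, the sum equals $\sum_I\langle v_I,G_I\rangle$. Apply Cauchy–Schwarz.

(iii) If $I$ is a right child of length $2^k$ with left sibling $I^-$, put $v_I=(K-1-k)G_{I^-}$. Otherwise put $v_I=0$. Two times $j<t$ lying in sibling intervals of length $2^k$ share exactly $K-1-k$ dyadic intervals. Hence
$$S_t(g)=\sum_{I\ni t}v_I,\qquad\sum_I\|v_I\|^2\le K^2\mathcal E(g).$$
Let $p_I=\sum_{J\supseteq I}v_J$. Assign $F(0)$ to the root and $F(p_I)-F(p_{\mathrm{parent}(I)})$ to every other $I$. These vectors telescope to $F(S_t(g))$, and each non-root vector has norm at most $L\|v_I\|$.

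(iv) Take an optimal representation of $u$. Each $u_t$ is a sum of $K$ terms, which gives the first bound. The difference $u_{t_i}-u_{t_{i-1}}$ involves only intervals containing exactly one of the two times. There are at most $2K$ of these, and a given interval occurs for at most two values of $i$. Apply Cauchy–Schwarz.

(v) Every interval is a disjoint union of at most $2K$ dyadic intervals. ∎

**Lemma G.2.** The bounds in (6) hold.

*Proof.* The first bound is Lemma G.1(iv). For the second, let $t_i\in J_i$ maximize $\zeta_t$. The intervals $[(i-1)\ell,t_i]$ are disjoint for even $i$, and likewise for odd $i$. Applying Lemma G.1(iv) to each family gives $\sum_i\zeta_{t_i}^2\le8\Omega$. Each window contains $\ell$ times, which proves the claim. ∎
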